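# Short proofs for passive network tomography with network coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Jaggi and Chen showed that the receiver of a linearly coded acyclic network can learn about the network from the errors it observes. We give simpler proofs of the central result in each of the two parts of their paper.

1. Under random linear network coding (RLNC) with random errors, the topology can be recovered exactly in polynomial time, with high probability for large fields and packets. The assumptions are theirs: known code-books, decoded messages, internal out-degrees at least two, and independent edge failures that are neither too rare nor too crowded. One subspace membership test replaces their two-stage procedure.
2. Over a large field, network Reed-Solomon coding (NRSC) achieves capacity with high probability. If every node other than the receiver has out-degree at least $2z$, a receiver that has decoded the message can efficiently locate up to $z$ adversarial edges without knowing the topology. Both facts follow from a conservation law at the nodes.

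**Key Words:** network coding, passive tomography, topology estimation, error localization.

## I. Introduction

In passive network tomography, a receiver studies a network using only the traffic that reaches it. Linear network coding helps, because an error on an edge always arrives in the same direction. This direction is the *impulse response vector* (IRV) of the edge. If the coding coefficients come from public code-books, the receiver can predict the IRV that a suspected edge would have, and look for it in the errors.

**Toy example for topology estimation:** A node $v$ has two edges into the receiver, with IRVs $[1,0]^T$ and $[0,1]^T$. Two edges $e,e'$ might enter $v$, and the code-book predicts the IRVs $[1,2]^T$ and $[1,3]^T$ for them. Only $e$ exists.

If both outgoing edges of $v$ fail, the errors span the plane. The plane contains both predictions, so nothing is learned. If $e$ alone fails, the errors span the line through $[1,2]^T$. The prediction for $e'$ could lie on that line only by chance, since the network never used its coefficients. So the receiver should accept an edge when *some error space contains its predicted IRV but does not contain all the IRVs leaving its head*. □

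### A. Main contributions

The paper of Yao, Jaggi and Chen [1] has two parts. We reprove the central result of each. Statement numbers refer to its arXiv version.

- **Topology estimation under RLNC with random errors** (Theorem 2). In [1, Theorems 8 and 10], error spaces are intersected in pairs to list candidate lines, and a second algorithm matches lines to edges and discards spurious ones. We show that the test in the toy example suffices, under the same assumptions (Section IV-A). There is no pairing of generations, candidate list or Chernoff bound.
- **Throughput and error localization under NRSC** (Theorems 5 and 6). In [1, Theorems 18 and 20], throughput is proved by expanding the transfer matrix over paths and clearing denominators, and localization by an induction over edges. We write the code as a conservation law. Throughput then needs one determinant whose entries are monomials. Localization, under the same out-degree condition, follows by adding the laws.

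Table I compares the bounds. Its first two rows use the regime of [1], with $\Theta(|\mathcal E|\log|\mathcal E|)$ generations and at most $|\mathcal E|$ candidate edges into each node. Since $|\mathcal V|\le|\mathcal E|+1$ and $C\le|\mathcal E|$, none of these bounds is weakened. The dependence on the number of generations is discussed in Remarks 1 and 2.

**Table I.** Comparison of bounds ($q$ is the field size and $C$ the capacity).

| Quantity | [1] | This work |
|---|---|---|
| Topology: failure term due to the field | $O(\lvert\mathcal V\rvert\lvert\mathcal E\rvert^4\log^2\lvert\mathcal E\rvert)/q$ | $O(\lvert\mathcal V\rvert^2\lvert\mathcal E\rvert^2\log\lvert\mathcal E\rvert)/q$ |
| Topology: reconstruction time | $O(\lvert\mathcal V\rvert\lvert\mathcal E\rvert^4C\log^2\lvert\mathcal E\rvert)$ | $O(\lvert\mathcal V\rvert^2\lvert\mathcal E\rvert^2C^2\log\lvert\mathcal E\rvert)$ |
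| NRSC: probability of missing capacity | $C\lvert\mathcal E\rvert^4/q$ | $\lvert\mathcal E\rvert^2/q$ |

We do not treat the other results of [1], such as its converses, hardness reductions and exponential-time algorithms.

### B. Related work

1. *Passive tomography.* Ho et al. [3] used network codes to infer failure locations in a known network. The results reproved here, the IRV framework and the NRSC construction are due to [1]; see also [2]. We know of no later proofs of them.
2. *Ideas kept from [1].* That paper observes that the coefficients of an absent edge are unused (its Lemma 11), and uses subspace membership to locate errors when the topology is known (its Theorem 16). Our Lemma 3 is essentially its Lemma 9. Making IDs constant along disjoint paths comes from its Theorem 18. We prove everything that we take from it.
3. *Other tools.* Lemma 1 is standard [4], and we prove it by the path-following method of [5]. Edge-indexed determinants appear in [4]. The graph in Lemma 4 is Krogdahl's dependence graph [6], and conditioning on the union of two random sets is a familiar device from correlation inequalities.

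### C. Organization of the paper

Sections II and III give the model and the facts needed about IRVs. Part I (Section IV) treats topology estimation. Part II (Sections V and VI) treats NRSC and depends only on Section II.

## II. Problem Formulation and Preliminaries

### A. Network setting

The network $\mathcal G=(\mathcal V,\mathcal E)$ is directed and acyclic, and parallel edges are allowed. An edge runs from its *tail* to its *head*. The source $s$ has no incoming edges, and every node has a path to the receiver $r$. Nodes other than $s$ and $r$ are *internal*. As in [1], the max-flow $C$ from $s$ to $r$ equals both $|\mathrm{Out}(s)|$ and $|\mathrm{In}(r)|$.

Each node knows its incident edges. The node labels are public, and so is a list of $N$ *potential edges* containing $\mathcal E$. This list is $\mathcal V\times\mathcal V$ in [1], with extra copies of a pair where parallel edges may occur.

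### B. Network transmission and errors

Packets are row vectors in $\mathbb F_q^n$. In each *generation* the source sends linear combinations of the rows of a $C\times n$ matrix $X=[I_C,M]$. The first $C$ positions form the *header*.

An edge $e$ with input $\mathbf x(e)$ has output $\mathbf y(e)=\mathbf x(e)+\mathbf z(e)$, where $\mathbf z(e)$ is its error. An internal node $v$ sends
$$\mathbf x(f)=\sum_{e\in\mathrm{In}(v)}\beta(e,f)\,\mathbf y(e),\qquad f\in\mathrm{Out}(v).$$
The packets reaching $r$ are the rows of a matrix $Y$. Without errors, $Y=TX$ for a $C\times C$ transfer matrix $T$.

As in [1], tomography takes place after an end-to-end error-correcting code has recovered the message, so $X$ is an input to the algorithms.

### C. Standard tools

We use Menger's theorem and two other published results.

- *Schwartz–Zippel* [7]. A nonzero polynomial of total degree $D$ over $\mathbb F_q$ vanishes at a uniformly random point with probability at most $D/q$.
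- *Berlekamp–Massey* [8]. Let $\alpha_1,\dots,\alpha_N$ be distinct and nonzero, and let $\mathbf b\in\mathbb F_q^N$ have at most $z$ nonzero entries. From the sums $\sum_i\alpha_i^jb_i$, $1\le j\le2z$, one can compute the polynomial $\prod_{b_i\ne0}(1-\alpha_ix)$ in $O(z^2)$ operations. Evaluating it at every $\alpha_i^{-1}$ gives the support of $\mathbf b$ in $O(Nz)$ more.

## III. Impulse Response Vectors

The IRVs $\mathbf h(e)\in\mathbb F_q^C$ of the edges entering $r$ are the unit vectors. For an edge $e$ with head $v\ne r$,
$$\mathbf h(e)=\sum_{f\in\mathrm{Out}(v)}\beta(e,f)\,\mathbf h(f).\tag{1}$$
By linearity,
$$Y=TX+\sum_{e\in\mathcal E}\mathbf h(e)\,\mathbf z(e).\tag{2}$$
Write $\langle\mathcal Z\rangle$ for the span of the IRVs of an edge set $\mathcal Z$. Fix a *backward order* of the edges: $\mathrm{In}(r)$ comes first, and each edge comes after all edges leaving its head.

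Under RLNC the coefficients $\beta(e,f)$ are independent and uniform. We use the following observation three times.

> **(∗)** If some of the fixed vectors $\mathbf w_j$ lies outside a fixed subspace $\mathbf S$, then a uniformly random combination $\sum_j\beta_j\mathbf w_j$ lies in $\mathbf S$ with probability at most $1/q$.

Indeed, if $\mathbf w_1\notin\mathbf S$ and the other coefficients are fixed, at most one value of $\beta_1$ puts the sum in $\mathbf S$.

The *flow-rank* $\rho(\mathcal Z)$ is the largest number of edge-disjoint paths to $r$ whose first edges lie in $\mathcal Z$. Two sets are *flow-independent* if $\rho(\mathcal Z\cup\mathcal Z')=\rho(\mathcal Z)+\rho(\mathcal Z')$.

**Lemma 1.** *For every edge set $\mathcal Z$, $\dim\langle\mathcal Z\rangle\le\rho(\mathcal Z)$. Under RLNC, equality holds with probability at least $1-|\mathcal E|/q$.*

**Proof:** By Menger's theorem, some $\rho(\mathcal Z)$ edges meet every path to $r$ that starts with an edge of $\mathcal Z$. Expanding (1) until these edges are reached shows that their span contains $\langle\mathcal Z\rangle$.

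For equality, take $\rho(\mathcal Z)$ edge-disjoint paths and put a token on the last edge of each. The tokens' IRVs are independent. Reveal the coefficients $\beta(e,\cdot)$ in backward order. When $e$ lies on a path, move that path's token to $e$ from the next edge. By (∗), with $\mathbf S$ the span of the other tokens' IRVs, each move destroys independence with probability at most $1/q$. The tokens end in $\mathcal Z$. □

## Part I: Tomography for Random Linear Network Coding

## IV. Topology Estimation with Random Errors

### A. Assumptions and justifications

These are the assumptions of [1, Section IV-C].

1. *Weak common randomness.* Public code-books hold an independent uniform coefficient $\beta(e,f)$ for each pair of consecutive potential edges. The nodes use the entries belonging to actual edges.
2. *Weak connectivity.* Every internal node has out-degree at least $2$.
3. *Random errors.* In each generation, each edge $e$ is *faulty* independently, with probability $p_e\ge p$. Other edges have no error. The error of a faulty edge has a uniform symbol $\xi_e$ at a uniform position $\ell_e$, chosen independently for each edge. The remaining error symbols are arbitrary, provided that they and the positions are jointly independent of the $\xi$'s. Generations are independent of each other and of the code-books, and the messages are fixed in advance.
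4. *Successful generations.* Fix $m\ge1$, and call a generation *successful* if at most $m$ edges are faulty. The receiver knows the messages of the successful generations and discards the others.
5. *The network is not "noodle like".* Let $\gamma>0$ be the probability that two generations are both successful and have flow-independent faulty sets. The case of interest is $\gamma$ bounded away from $0$.

The threshold $m$ covers both readings of [1]. Its analysis treats all generations as successful and the edges as independent. That is the case $m=|\mathcal E|$, where $\gamma=1-p_c$ in its notation. If generations with $C$ or more faults are discarded, then $m=C-1$ and $\gamma=\sigma^2(1-p_c)$, where $\sigma$ is the probability of success.

### B. The algorithm

For a successful generation with message $M$, put $K=\begin{bmatrix}-M\\ I_{n-C}\end{bmatrix}$. Its *error space* $\mathbf S$ is the column space of $YK$, which the receiver computes in $O(nC^2)$ operations. Since $XK=0$, equation (2) gives
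$$YK=\sum_{e\in\mathcal Z}\mathbf h(e)\,\mathbf z(e)K,\tag{3}$$
where $\mathcal Z$ is the faulty set.

**Algorithm I, TEST-EDGES.** The input is the code-books and the error spaces $\mathbf S_i$ of the successful generations. The algorithm keeps a set $\mathcal F$ of edges, each labelled by a vector $\mathbf g(f)$.

- *Step A:* Start with $\mathcal F=\mathrm{In}(r)$, labelled by the unit vectors.
- *Step B:* For each potential edge $e$ with head $v\neq r$, form the prediction $\sum_f\beta(e,f)\,\mathbf g(f)$, summing over the edges $f\in\mathcal F$ leaving $v$. The edge *passes* if some $\mathbf S_i$ contains the prediction but does not contain all these $\mathbf g(f)$.
- *Step C:* Replace $\mathcal F$ by $\mathrm{In}(r)$ together with the edges that passed, labelled by their predictions.
- *Step D:* After $|\mathcal V|$ rounds of Steps B and C, output $\mathcal F$.

**Theorem 2.** *Let $\varepsilon=2C^2/n+C/q$. Under Assumptions 1–5, after $t$ generations, with probability at least*
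$$1-|\mathcal E|\exp\!\Big(-\frac{(1-\varepsilon)\gamma pt}{8}\Big)-\frac{|\mathcal V|Nt+3|\mathcal E|^2}{q},$$
*TEST-EDGES outputs exactly $\mathcal E$ and uses $O\big(|\mathcal V|NC(tC+|\mathcal E|)\big)$ field operations.*

**Remark 1:** If $\varepsilon\le1/2$, then $t\ge32\ln|\mathcal E|/(\gamma p)$ makes the first error term at most $1/|\mathcal E|$. For $\gamma$ bounded away from $0$, this is the $\Theta(\log|\mathcal E|/p)$ generations of [1]. Taking $p=\Theta(1/|\mathcal E|)$ and $N\le|\mathcal V||\mathcal E|$ gives Table I.

**Remark 2:** In [1, Theorem 8] the first error term is printed as $|\mathcal E|p_a^{tp/2}$, where $p_a\to p_c$ as $n,q\to\infty$. Our term has the same exponential decay in $pt$, with a different constant. The printed constant cannot hold in general. Fix a network, set every $p_e=p$ and $t=\lceil1/p\rceil$, and let $p\to0$ and $n,q\to\infty$. The printed term tends to $0$. Yet with probability tending to $\exp(-|\mathcal E|)$ no edge ever fails, and the candidate list of [1] is empty.

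### C. Proof of correctness

We need two lemmas. The first identifies the error space.

**Lemma 3.** *Given the code-books and the faulty set $\mathcal Z$ of a successful generation, $\mathbf S=\langle\mathcal Z\rangle$ with probability at least $1-\varepsilon$.*

**Proof:** Choose $e_1,\dots,e_k\in\mathcal Z$ whose IRVs form a basis of $\langle\mathcal Z\rangle$, so $k\le C$. By (3), $YK=[\mathbf h(e_1),\dots,\mathbf h(e_k)]\,W$, where row $j$ of $W$ is $\mathbf z(e_j)K$ plus contributions from unchosen edges.

Except with probability $2C^2/n$, the positions $\ell_{e_j}$ are distinct and outside the header. The corresponding columns of $W$ then form a matrix $\mathrm{diag}(\xi_{e_1},\dots,\xi_{e_k})+A$, with $A$ independent of these $k$ symbols. Its determinant is a nonzero polynomial of degree $k$ in them. So $W$ has rank $k$, except with a further probability $C/q$. □

The second lemma shows that the other faults often leave an edge visible.

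**Lemma 4.** *Fix code-books for which no IRV is zero. Let $\gamma'$ be the probability that the faulty sets $\mathcal Z,\mathcal Z'$ of two generations satisfy*
$$|\mathcal Z|,|\mathcal Z'|\le m\quad\text{and}\quad\langle\mathcal Z\rangle\cap\langle\mathcal Z'\rangle=0.\tag{4}$$
*If $\mathbf h(e)$ and $\mathbf h(f)$ are linearly independent, then with probability at least $\gamma'/4$,*
$$|\mathcal Z|\le m-1\quad\text{and}\quad\mathbf h(f)\notin\langle\mathcal Z\cup\{e\}\rangle.\tag{5}$$

**Proof:** Sets satisfying (4) are disjoint. Since edges fail independently, all ordered partitions $(\mathcal Z,\mathcal Z')$ of a given set $\mathcal U$ are equally likely. So it suffices, for each $\mathcal U$, to map the partitions satisfying (4) to subsets of $\mathcal U$ satisfying (5), at most four to one. This is trivial when $\mathcal U$ is empty.

Otherwise, view edges as their IRVs and fix a basis $\mathcal B\subseteq\mathcal U$ of $\langle\mathcal U\rangle$. By basis exchange there are $a,b\in\mathcal B$, possibly equal, such that $\mathbf h(e)$, $\mathbf h(f)$ and $\mathcal B\setminus\{a,b\}$ together are linearly independent.

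Form a graph on $\mathcal U$ by joining each element outside $\mathcal B$ to the basis elements in its expansion. Under (4), each component lies on one side of the partition: the part of an element's expansion on the opposite side belongs to both spans, so it is zero.

Take the side containing $a$, and delete from it the components of $a$ and $b$. What remains has at most $m-1$ elements and lies in the span of $\mathcal B\setminus\{a,b\}$, so it satisfies (5). The partition can be recovered from this remainder and two bits, namely the sides of $a$ and $b$. □

**Proof of Theorem 2:**

*1) Absent edges are rejected.* Consider the *restricted run* of the algorithm, in which only edges of $\mathcal E$ are tested. Neither this run nor the spaces $\mathbf S_i$ involve the coefficients $\beta(e,\cdot)$ of any $e\notin\mathcal E$. Condition on everything except those coefficients.

Fix an absent edge, an error space, and the labelled set $\mathcal F$ at the start of a round of the restricted run. By (∗), the edge would pass with probability at most $1/q$. Hence, except with probability $|\mathcal V|Nt/q$, no such test passes, and the actual run coincides with the restricted run round by round.

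*2) Witnesses suffice.* Let $e\in\mathcal E$ have head $v\ne r$. A successful generation is a *witness* for $e$ if its error space contains $\mathbf h(e)$ and omits $\mathbf h(f)$ for some $f\in\mathrm{Out}(v)$. Suppose every such edge has a witness.

Let the *depth* of an edge be the length of the longest path from its head to $r$. We claim that after $k$ rounds of the restricted run, each edge of depth at most $k$ is in $\mathcal F$ and is labelled by its IRV. This holds for $k=0$. If $e$ has depth between $1$ and $k$, the edges leaving its head have depth at most $k-1$. By induction and (1), its prediction in round $k$ is $\mathbf h(e)$, so its witness makes it pass. This proves the claim, and the restricted run outputs $\mathcal E$.

*3) Witnesses exist.* We first exclude two bad events for the code-books.

Reveal the IRVs in backward order. While they remain pairwise independent, Assumption 2 and (∗) show that the next one lies on the line of a given earlier one with probability at most $1/q$. So they are nonzero and pairwise independent, except with probability $|\mathcal E|^2/q$.

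By Lemma 1, applied to their union, two fixed flow-independent sets have spans meeting nontrivially with probability at most $|\mathcal E|/q$. Among the pairs counted by $\gamma$, those violating (4) therefore have expected total probability at most $\gamma|\mathcal E|/q$. By Markov's inequality, $\gamma'\ge\gamma/2$ except with probability $2|\mathcal E|/q$.

Fix code-books outside both bad events, an edge $e$ with head $v\ne r$, and any $f\in\mathrm{Out}(v)$. By Lemma 4, the set $\mathcal Z\setminus\{e\}$ satisfies (5) with probability at least $\gamma/8$. Independently, $e$ is faulty with probability at least $p$. When both happen, the generation is successful, and $\langle\mathcal Z\rangle$ contains $\mathbf h(e)$ but not $\mathbf h(f)$.

By Lemma 3, each generation is thus a witness for $e$ with probability at least $(1-\varepsilon)\gamma p/8$. Independence of the generations and a union bound over the edges give the first error term.

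*4) Running time.* When the two runs coincide, a round forms at most $N$ predictions at cost $O(|\mathcal E|C)$ each. It makes $O(Nt)$ membership tests at cost $O(C^2)$ each. □

**Remark 3:** If $\sum_ep_e=O(1)$ and all $p_e\le1/2$, Lemmas 1 and 4 can be dropped, because each edge is the only faulty one with probability $\Omega(p)$. In general, Lemma 4 also avoids a gap in the proof of [1, Theorem 8]. That proof infers $\langle\mathcal Z\cup\{e\}\rangle\cap\langle\mathcal Z'\cup\{e\}\rangle=\langle\{e\}\rangle$ from $\langle\mathcal Z\rangle\cap\langle\mathcal Z'\rangle=0$. The inference fails when $\mathbf h(e)$ is a sum of two nonzero vectors, one from each span.

## Part II: Network Coding Designed for Tomography

## V. Network Reed-Solomon Coding

### A. Code construction

Each potential edge $e$ has a public ID $\alpha_e$, independent and uniform in $\mathbb F_q$. Any $k$ given IDs are distinct and nonzero except with probability $k(k+1)/(2q)$.

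Each internal node $v$ chooses its outgoing packets to satisfy the conservation law
$$\sum_{e\in\mathrm{Out}(v)}\alpha_e^j\,\mathbf x(e)=\sum_{e\in\mathrm{In}(v)}\alpha_e^j\,\mathbf y(e),\qquad 1\le j\le|\mathrm{Out}(v)|.\tag{6}$$
The source does the same, with the $j$th row $X_j$ of $X$ on the right.

When the outgoing IDs are distinct and nonzero, (6) is an invertible Vandermonde system. Solving it gives exactly the encoders of [1, Section VI-D]. Our proofs leave it unsolved.

### B. Optimal throughput

**Theorem 5.** *With probability at least $1-|\mathcal E|^2/q$, NRSC is well defined and $T$ is invertible.*

**Proof:** Take one scalar unknown $x_e$ for each edge. Impose (6) at the internal nodes with $y_e=x_e$, which gives $|\mathcal E|-C$ equations. Add the $C$ equations $x_e=0$ for $e\in\mathrm{In}(r)$. Let $\Delta$ be the determinant of this square system. A nonzero vector in the kernel of $T$, sent without errors, gives a nonzero solution. So $T$ is invertible whenever the code is defined and $\Delta\ne0$.

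As a polynomial in the IDs, $\Delta$ has degree at most
$$\sum_{v\text{ internal}}\big(1+2+\dots+|\mathrm{Out}(v)|\big)\le\frac{|\mathcal E|(|\mathcal E|-1)}2.$$

To see that it is nonzero, take $C$ edge-disjoint paths from $s$ to $r$. Assign distinct nonzero IDs, in an extension field if needed, one to each whole path and one to each remaining edge. Then (6) determines all values from those on $\mathrm{Out}(s)$. Carrying these values unchanged along the paths, with $0$ elsewhere, satisfies (6), so every solution has this form. The paths end in $\mathrm{In}(r)$, so the only solution is $0$.

By Schwartz–Zippel, $\Delta$ vanishes with probability at most $|\mathcal E|(|\mathcal E|-1)/(2q)$. Adding $|\mathcal E|(|\mathcal E|+1)/(2q)$ for a zero or repeated ID gives the bound. □

The proof is unchanged if the network has other sinks. So $k$ such receivers can all decode with probability at least $1-k|\mathcal E|^2/q$.

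## VI. Locating Adversarial Errors under NRSC

**Assumptions and justifications.** These are the assumptions of [1, Section VII].

1. The $N$ IDs are distinct and nonzero. This holds with probability at least $1-N^2/q$.
2. At most $z$ edges have nonzero errors. The adversary may choose the edges and the errors with full knowledge of the system.
3. Every node other than $r$ has out-degree at least $2z$.

**Algorithm II, LOCATE-EDGES.** The input is $X$, $Y$ and the IDs.

- *Step A:* Form the $2z\times n$ matrix $L$ with rows $L_j=\sum_{e\in\mathrm{In}(r)}\alpha_e^j\,\mathbf y(e)-X_j$.
- *Step B:* Apply Berlekamp–Massey to each column of $L$, and output the union of the supports found.

**Theorem 6.** *Under Assumptions 1–3 of this section, LOCATE-EDGES outputs exactly the edges with nonzero errors, in $O(nNz)$ field operations, without knowing the topology.*

For $N=|\mathcal V|^2$ this is the bound of [1, Theorem 20].

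**Proof:** Fix $1\le j\le2z$. In the sum $\sum_e\alpha_e^j\big(\mathbf y(e)-\mathbf x(e)\big)$, group the $\mathbf y$ terms by head and the $\mathbf x$ terms by tail. By (6) and Assumption 3, each internal node contributes $0$ and the source contributes $-X_j$. Therefore
$$\sum_{e\in\mathcal E}\alpha_e^j\,\mathbf z(e)=L_j.$$
Put $\mathbf z(e)=0$ for absent edges. Column $\ell$ of $L$ then consists of the $2z$ sums of Section II-C for the vector $(\mathbf z(e)_\ell)_e$, which has at most $z$ nonzero entries. Step B finds its support, and the union of these supports is $\{e:\mathbf z(e)\ne0\}$. Since $2z\le C\le N$, each column costs $O(Nz)$ operations. □

## VII. Conclusion and Future Work

Under RLNC, an absent edge has coefficients that the network never uses, so one membership test separates it from the real edges. Under NRSC, the nodes conserve weighted power sums, so the receiver's discrepancy is a Reed-Solomon syndrome of the errors. The membership test relies on every edge failing occasionally, which an adversary can prevent. It therefore does not address the question in [1] of efficient topology estimation under adversarial errors.
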